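\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp First-Order Regret for Semi-Bandits\\ and Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial combinatorial semi-bandits with $d$ arms and actions of size $m$. Bubeck and Sellke showed that Thompson Sampling has regret $\tilde O(\sqrt{dL^*})$, where $L^*$ is the loss of the best action. We determine the minimax regret up to a universal constant, jointly in $d$, $m\le d/2$, $L^*$ and the horizon $T$. For long horizons and $L^*\ge d\log(2m)$ it is $\Theta(\sqrt{dL^*\log(2m)})$. Thus the multi-armed bandit rate $\sqrt{dL^*}$ does not extend to semi-bandits, and the exact price is a factor $\sqrt{\log m}$. The long-horizon rate is attained for all values of $L^*$ at once by an explicit algorithm that knows neither $L^*$ nor $T$.

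In the Bayesian game with a bound on $L^*$, we show that Thresholded Thompson Sampling attains the same rate for every prior. Ordinary Thompson Sampling attains it up to an additive $O(d\log\log T)$, and this term is also sharp.
\end{abstract}

\tableofcontents

\section{Introduction}

The semi-bandit game is specified by a family $\cA$ of $m$-element subsets of $[d]$. Elements of $[d]$ are called arms, and elements of $\cA$ are called actions. We identify an action with its indicator vector. Before play begins, an adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^d$. In round $t$ the player chooses $A_t\in\cA$, possibly at random, pays $\langle \ell_t,A_t\rangle$, and sees $\ell_t(i)$ for $i\in A_t$. The optimal loss and the regret are
\[
L^*=\min_{A\in\cA}\sum_{t=1}^T\langle\ell_t,A\rangle,
\qquad
R_T=\E\left[\sum_{t=1}^T\langle\ell_t,A_t\rangle\right]-L^*,
\]
where the expectation is over the player's randomness. The case $m=1$ is the multi-armed bandit. With no restriction on the losses, the minimax regret for the hardest $\cA$ has order $\sqrt{mdT}$ \cite{ABL14}. Throughout, logarithms are natural and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

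\subsection{The optimal first-order rate}

A first-order bound is one in which $L^*$ takes the place of its largest possible value $mT$. For $m=1$ the picture is complete. The bound $O(\sqrt{dL^*\log d})$ of \cite{AAGO06} was complemented by an $\Omega(\sqrt{dL^*})$ lower bound in \cite{GL16}. Bubeck and Sellke \cite{BS20} removed the logarithm from the leading term, non-constructively and given a bound on $L^*$. Recently Zhang \cite{Zha26} obtained $O(\sqrt{dL^*}+d)$ with an explicit parameter-free algorithm.

For general $m$, the first such bound was $\tilde O(m\sqrt{dL^*})$, due to Neu \cite{Neu15}; see also \cite{LST18}. Log-barrier methods give $O(\sqrt{dL^*\log T}+d\log T)$ \cite{WL18,Ito21}. The best bound we know that is free of $T$ comes from the Bayesian analysis in \cite{BS20}.

\begin{theorem}[\cite{BS20}]\label{thm:old}
Suppose it is known that $L^*\le L$, where $L\ge 3$ and $2md\log^2L\le L$. Then some strategy has regret $O\big(\log(2m)\sqrt{dL}+md\log^2L\big)$.
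\end{theorem}

No logarithm is needed when $m=1$, nor when $L^*$ has order $mT$. This suggests that $\sqrt{dL^*}$ should be the true rate in general. We show that it is not, and we identify the true rate. For $M\ge1$ and $L>0$ define
\begin{equation}\label{eq:rho}
\rho_M(L)=d+\frac{D}{\log\big(1+\sqrt{D/L}\,\big)},\qquad\text{where } D=d\log(2M),
\end{equation}
and let $\rho_M(0)=d$. This function is nondecreasing in $d$, $M$ and $L$. Since $\frac{x}{1+x}\le\log(1+x)\le x$,
\begin{equation}\label{eq:rho-bounds}
d+\sqrt{DL}\ \le\ \rho_M(L)\ \le\ d+\sqrt{DL}+D .
\end{equation}
We will often use that $d\le 2D$. Let $V(\cA,T,L)$ denote the minimax regret over loss sequences with $L^*\le L$.

\begin{theorem}\label{thm:minimax}
Let $L\ge0$ and $H=\max(L,d)$. Assume $mT\ge 2H$ and put $M=m\min(1,T/H)$. Then $V(\cA,T,L)=O(\rho_M(L))$ for every $\cA$. If $d\ge 2m$ and $\cA$ consists of all $m$-subsets of $[d]$, then
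\[
V(\cA,T,L)=\Theta\big(\rho_M(L)\big).
\]
\end{theorem}

The assumption $mT\ge2H$ excludes only two cases: $L$ is within a factor two of its trivial bound, or there is no time to try each arm twice. For $T\ge H$ we have $M=m$, and the rate is
\[
\Theta\Big(\sqrt{dL\log(2m)}\Big)\qquad\text{whenever } L\ge d\log(2m).
\]
For smaller $L$ the full formula \eqref{eq:rho} is needed. For instance, at $L=d$ it has order $d\log m/\log\log m$ for large $m$. At the other extreme, when $L$ has order $mT$, the parameter $M$ is bounded and we recover $\sqrt{mdT}$.

The long-horizon rate requires no advance knowledge.

\begin{theorem}\label{thm:adaptive}
There is an explicit algorithm, depending only on $\cA$, such that for every $T$ and every loss sequence
\[
R_T=O\big(\rho_m(L^*)\big)=O\Big(\sqrt{dL^*\log(2m)}+d\log(2m)\Big).
\]
\end{theorem}

Each round uses one convex minimization over the convex hull of $\cA$ and one decomposition of the minimizer into actions, as in \cite{ABL14}. For $m=1$, Theorem~\ref{thm:adaptive} recovers the first-order bound of \cite{Zha26} against oblivious adversaries, by a different algorithm. Its new content is the case of growing $m$.

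\subsection{Thompson Sampling}

In the Bayesian game the whole loss sequence is drawn from a known prior, on which no independence assumption is made. Let $A^*$ be the optimal action, with ties broken by a fixed rule. Thompson Sampling \cite{Tho33} draws $A_t$ from the current posterior law of $A^*$. Its thresholded version, introduced in \cite{BS20}, avoids the arms whose posterior probability of belonging to $A^*$ is at most $\gamma$ (see Section~\ref{sec:threshold}). Theorem~\ref{thm:old} was proved through the thresholded version. For the ordinary one the following is known.

\begin{theorem}[\cite{BS20}]\label{thm:oldTS}
Thompson Sampling has $\E[R_T]=O\big(\sqrt{d\,\E[L^*]\log T}+d\log T\big)$ for every prior. If $L^*\le L$ almost surely, it also has
\[
\E[R_T]=O\Big(\log(2m)\sqrt{dL}+md^2\log^2L+d\log T\Big).
\]
\end{theorem}

We improve each of the three terms in the last display, and we replace the almost sure bound by a second moment condition.

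\begin{theorem}\label{thm:TS}
Consider any prior, and let $L\ge0$ and $\kappa\ge1$ satisfy $\E[L^*]\le L$ and $\E[(L^*)^2]\le\kappa L^2$. Put $H=\max(L,d)$.
\begin{enumerate}
\item[(A)] For $T\ge3$, Thompson Sampling has $\E[R_T]=O\big(\rho_{\kappa m}(L)+d\log\log T\big)$.
\item[(B)] Thompson Sampling thresholded at $\gamma=1/(2H)$ has $\E[R_T]=O\big(\rho_{\kappa m}(L)\big)$.
\item[(C)] If $mT\ge H$, Thompson Sampling has $\E[R_T]=O\big(\rho_{mT/H}(L)\big)$, whatever the value of $\kappa$.
\end{enumerate}
\end{theorem}

If $L^*\le L$ almost surely, one may take $\kappa=1$. Part (B) then matches the long-horizon lower bound of Theorem~\ref{thm:minimax}, which is proved by exhibiting a prior. Part (C) sharpens the first bound of Theorem~\ref{thm:oldTS}, since $mT/H\le T$. In Section~\ref{sec:negative} we show that the term $d\log\log T$ in (A) has the correct order, and that the dependence on $\kappa$ in (A) cannot be dropped.

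\section{Potentials with a varying rate}

We work in the framework of Russo and Van Roy \cite{RVR16}, where regret is charged to the growth of a convex function of the posterior. General convex potentials were brought into this framework in \cite{LS19,ZL19}. The coordinatewise first-order analysis, and the split into rare and common arms, come from \cite{BS20}. Our addition is to let the multiplicative slack between the player's loss and the optimal loss depend on the posterior probability of the arm, and to build the potential from this slack.

\subsection{Preparation}

Write $\P_t$ and $\E_t$ for conditioning on the actions and feedback of rounds $1,\dots,t-1$. Under $\P_t$, the action $A_t$ is independent of the loss sequence. Following \cite{BS20}, set
\[
p_t(i)=\P_t[i\in A^*],\quad \hat p_t(i)=\P_t[i\in A_t],\quad
\bar\ell_t(i)=\E_t[\ell_t(i)],\quad \bar\ell_t(i,i)=\E_t[\ell_t(i)\mid i\in A^*],
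\]
with $\bar\ell_t(i,i)=0$ if $p_t(i)=0$. Each $p_t(i)$ is a martingale, $\sum_ip_t(i)=m$, and
\begin{equation}\label{eq:basic}
\E[L^*]=\E\sum_{t,i}p_t(i)\bar\ell_t(i,i),\qquad
\E[R_T]=\E\sum_{t,i}\hat p_t(i)\bar\ell_t(i)-\E[L^*].
\end{equation}

Fix parameters $\eta>0$, $\theta\in(0,m/d]$ and $\gamma\in(0,1]$. The set of \emph{common} arms is $\cC_t=\{i:p_t(i)>\gamma\}$. The \emph{slack} at probability $z\in(0,1]$ is
\[
w(z)=\eta\max\big\{1,(\theta/z)^{1/4}\big\}.
\]
The regret on common arms will be split into the two quantities
\begin{align*}
\cI&=\E\sum_{(t,i):\,i\in\cC_t}\hat p_t(i)\Big(\bar\ell_t(i)-\big(1+w(p_t(i))\big)\bar\ell_t(i,i)\Big),\\
\cS&=\E\sum_{(t,i):\,i\in\cC_t}p_t(i)\,w(p_t(i))\,\bar\ell_t(i,i).
\end{align*}
This section bounds $\cI$, and the next one bounds $\cS$.

\subsection{A pointwise inequality}

Let $s(z)=\log(1+w(z))$ and $\gamma'=\gamma e^{-s(\gamma)}$. Define
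\[
g(z)=\frac{2}{z^2s(z)}\,1_{\gamma'\le z\le1},\qquad
f(p)=-\int_0^1\min(p,z)\,g(z)\,\rmd z .
\]
The function $f$ is nonpositive, convex and $C^1$ on $[0,1]$, with $f''=g$ almost everywhere. We write $B_f(q,p)=f(q)-f(p)-f'(p)(q-p)$ for its Bregman divergence.

\begin{lemma}\label{lem:pointwise}
For all $p\in(\gamma,1]$ and $q\in[0,1]$,
\[
B_f(q,p)\ge 1-\big(1+w(p)\big)\frac qp .
\]
\end{lemma}

\begin{proof}
Put $\sigma=s(p)$. Since $s$ is nonincreasing, $pe^{-\sigma}\ge\gamma'$. For $z\in[pe^{-\sigma},p]$ we have $w(z)\le (p/z)^{1/4}w(p)\le e^{\sigma}w(p)$. Hence $s(z)\le2\sigma$ and $g(z)\ge1/(\sigma z^2)$ on this interval. By Taylor's formula,
\[
B_f(q,p)\ge\int_0^p(z-q)_+\,g(z)\,\rmd z
\ge\int_{pe^{-\sigma}}^p\frac{z-q}{\sigma z^2}\,\rmd z
=1-\frac{e^\sigma-1}{\sigma}\cdot\frac qp .
\]
Finally, $(e^\sigma-1)/\sigma\le e^\sigma=1+w(p)$.
\end{proof}

\subsection{A general bound for Bayesian players}

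\begin{proposition}\label{prop:info}
For every prior and every strategy,
\[
\cI=O\left(\frac{d\log\frac{2m}{\theta d}}{\log(1+\eta)}+d\log\Big(2+\log_+\frac\theta\gamma\Big)\right).
\]
\end{proposition}

\begin{proof}
Let $i\in\cC_t$ and $Z=\ell_t(i)1_{i\in A_t}\in[0,1]$. Since $Z$ is observed in round $t$,
\[
\E_t[Z]=\hat p_t(i)\bar\ell_t(i),\qquad
\E_t[Zp_{t+1}(i)]=\E_t[Z1_{i\in A^*}]=\hat p_t(i)p_t(i)\bar\ell_t(i,i).
\]
Apply Lemma~\ref{lem:pointwise} with $p=p_t(i)$ and $q=p_{t+1}(i)$, multiply by $Z$, and use $ZB_f\le B_f$. Taking expectations and using the martingale property gives
\[
\hat p_t(i)\Big(\bar\ell_t(i)-\big(1+w(p_t(i))\big)\bar\ell_t(i,i)\Big)
\le\E_t[f(p_{t+1}(i))]-f(p_t(i)).
\]
For $i\notin\cC_t$ the right side is still nonnegative, by Jensen's inequality. We may therefore sum it over all $(t,i)$ and telescope. As $f\le0$ and $\sum_i\min(p_1(i),z)\le\min(m,zd)$, we obtain
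\[
\cI\le-\sum_{i=1}^d f(p_1(i))\le 2\int_{\gamma'}^1\frac{\min(m,zd)}{z^2s(z)}\,\rmd z .
\]

We cover $[\gamma',1]$ by at most three intervals. On $[\gamma',\gamma]$ we have $s(z)\ge s(\gamma)=\log(\gamma/\gamma')$, so the integral there is at most $d$. On $[\theta,1]$ we have $s(z)=\log(1+\eta)$. Splitting at $z=m/d$, the integral there is at most
\[
\frac{d\log\frac{m}{\theta d}+d}{\log(1+\eta)} .
\]
If $\gamma<\theta$, the interval $[\gamma,\theta]$ remains. Put $U=\frac14\log(\theta/\gamma)$. The substitution $z=\theta e^{-4u}$ turns its contribution into
\[
4d\int_0^U\frac{\rmd u}{\log(1+\eta e^u)} .
\]
Let $u_0=\log_+(1/\eta)$. For $u<u_0$ we have $\log(1+\eta e^u)\ge\eta e^u/2$. For $u\ge u_0$ we have $\log(1+\eta e^u)\ge\log(1+e^{u-u_0})\ge(1+u-u_0)/2$. The last display is therefore at most $8d/\eta+8d\log(1+U)$. Since $\eta\ge\log(1+\eta)$, adding the three contributions proves the claim.
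\end{proof}

\section{First-order regret of Thompson Sampling}

It may help to see where $\log m$ comes from. Sort the pairs $(t,i)$ by the dyadic scale $z$ of $p_t(i)$. In the proof above, the potential available at scale $z$ is proportional to $\min(d,m/z)$, which decays for $z>m/d$. We show next that the part of $L^*$ incurred at scale $z$ decays for $z<1/d$. Only the scales between $1/d$ and $m/d$ are charged in full.

\subsection{The least likely optimal arm}

The following observation replaces both the concentration estimates and the ranking of the optimal arms used in \cite{BS20}. It controls all the arms of $A^*$ at once, with no dependence on $m$.

\begin{lemma}\label{lem:min}
Let $\pi=\min_{t\le T}\min_{i\in A^*}p_t(i)$. For every strategy and every $z\ge0$, we have $\P[\pi\le z]\le zd$.
\end{lemma}

\begin{proof}
Let $\tau_i$ be the first $t$ with $p_t(i)\le z$. The event $\{\tau_i=t\}$ is determined before round $t$, so
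\[
\P[i\in A^*,\ \tau_i\le T]=\sum_{t\le T}\E\big[p_t(i)1_{\tau_i=t}\big]\le z .
\]
Now sum over $i\in[d]$.
\end{proof}

\begin{lemma}\label{lem:slack}
Suppose $\E[L^*]\le L$ and $\E[(L^*)^2]\le\kappa L^2$ with $\kappa\ge1$, and take $\theta=1/(2\kappa d)$. Then $\cS\le2\eta L$ for every strategy.
\end{lemma}

\begin{proof}
By the tower rule and the monotonicity of $w$,
\[
\cS=\E\sum_{t}\sum_{i\in A^*\cap\cC_t}\ell_t(i)\,w(p_t(i))
\le\E[L^*w(\pi)]
\le\eta L+\eta\,\E\big[L^*(\theta/\pi)^{1/4}1_{\pi\le\theta}\big].
\]
By Lemma~\ref{lem:min}, $\pi$ stochastically dominates a uniform variable on $[0,1/d]$. Hence
\[
\E\big[(\theta/\pi)^{1/2}1_{\pi\le\theta}\big]\le d\int_0^\theta(\theta/z)^{1/2}\,\rmd z=2\theta d=1/\kappa .
\]
Cauchy--Schwarz now gives $\E[L^*(\theta/\pi)^{1/4}1_{\pi\le\theta}]\le L$.
\end{proof}

\subsection{Ordinary Thompson Sampling}

In proving Theorem~\ref{thm:TS} we assume $L>0$. The case $L=0$ follows by letting $L\downarrow0$, which leaves $H=d$ unchanged.

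\begin{proof}[Proof of Theorem~\ref{thm:TS}(A) and (C)]
Here $\hat p_t=p_t$. Take $\gamma=1/T$. The pairs $(t,i)$ with $i\notin\cC_t$ contribute at most $\gamma dT=d$ to the regret in \eqref{eq:basic}, so
\[
\E[R_T]\le d+\cI+\cS .
\]

For (A), let $D=d\log(2\kappa m)$, $\eta=\sqrt{D/L}$ and $\theta=1/(2\kappa d)$. Then $d\log\frac{2m}{\theta d}\le2D$ and $\theta/\gamma\le T$. Proposition~\ref{prop:info} gives $\cI=O(\rho_{\kappa m}(L)+d\log\log T)$. Lemma~\ref{lem:slack} and \eqref{eq:rho-bounds} give $\cS\le2\sqrt{DL}\le2\rho_{\kappa m}(L)$.

For (C), let $D=d\log(2mT/H)$, $\eta=\sqrt{D/L}$ and $\theta=H/(dT)\le m/d$. Now $d\log\frac{2m}{\theta d}=D$ and $\theta/\gamma=H/d$. Moreover
\begin{equation}\label{eq:loglog}
d\log\big(2+\log(H/d)\big)=O(\sqrt{dH})=O\big(d+\sqrt{dL}\big).
\end{equation}
Thus $\cI=O(\rho_{mT/H}(L))$. If $L\le d$, then $\theta=\gamma$, so $w=\eta$ on common arms and $\cS\le\eta L$. If $L>d$, the inequality $zw(z)\le\eta z+\eta\theta$ gives $\cS\le\eta L+\eta\theta dT=2\eta L$. In both cases $\cS\le2\sqrt{DL}\le2\rho_{mT/H}(L)$.
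\end{proof}

\subsection{Thresholded Thompson Sampling}\label{sec:threshold}

Let $\gamma\le1/(2d)$. The thresholded algorithm draws $A_t$ from the posterior law of $A^*$ conditioned on $A^*\subseteq\cC_t$. This event has posterior probability at least $1-\gamma d$. Consequently
\begin{equation}\label{eq:thr}
\hat p_t(i)=0\quad\text{for } i\notin\cC_t,\qquad
\hat p_t(i)\le\frac{p_t(i)}{1-\gamma d}\le(1+2\gamma d)\,p_t(i)\quad\text{for all } i.
\end{equation}
The rule in \cite{BS20} removes arms recursively. It also satisfies \eqref{eq:thr}, which is all that we use.

\begin{proof}[Proof of Theorem~\ref{thm:TS}(B)]
By \eqref{eq:basic} and \eqref{eq:thr},
\[
\E[R_T]\le\cI+2\cS+2\gamma d\,\E[L^*].
\]
With $\gamma=1/(2H)$ the last term is at most $d$. Choose $\eta$ and $\theta$ as in part (A), so that $\cS\le2\rho_{\kappa m}(L)$. Now $\theta/\gamma\le H/d$, so Proposition~\ref{prop:info} and \eqref{eq:loglog} give $\cI=O(\rho_{\kappa m}(L))$.
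\end{proof}

\section{An explicit adaptive algorithm}

In this section the loss sequence is deterministic and $D=d\log(2m)$. We assume that every arm belongs to some action, since deleting the other arms only decreases $\rho_m$.

The algorithm is follow-the-regularized-leader combined with the thresholding of \cite{AAGO06}. The regularizer is the classical Bose--Einstein entropy. It behaves like the log barrier above a level $\theta$ and like the Shannon entropy below it; see \cite{PL19} for another hybrid regularizer used for first-order bounds. The key choice is $\theta=1/(md)$. This is small enough to absorb the factor $m$ in Lemma~\ref{lem:close} below, and large enough to keep the range of the regularizer at $O(D)$.

\subsection{The base algorithm}

Fix $\eta,\theta>0$ and $0<\gamma\le1/(2d)$. Define $\psi(0)=0$ and, for $z>0$,
\[
\psi(z)=-\log\Big(1+\frac z\theta\Big)-\frac z\theta\log\Big(1+\frac\theta z\Big).
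\]
Then
\[
\psi'(z)=-\frac1\theta\log\Big(1+\frac\theta z\Big)\in\Big[-\frac1z,\,0\Big],\qquad \psi''(z)=\frac1{z(z+\theta)} .
\]
Let $\Psi(x)=\sum_i\psi(x(i))$, and let $\cP$ be the convex hull of $\cA$. Since $\psi(z)\ge-1-\log(1+z/\theta)$, Jensen's inequality shows that on $\cP$,
\[
-\Delta\le\Psi\le0,\qquad\text{where }\Delta=d+d\log\Big(1+\frac m{\theta d}\Big).
\]
Starting from $\hat L_0=0$, round $t$ proceeds as follows.
\begin{enumerate}
\item Let $x_t$ minimize $\eta\langle\hat L_{t-1},x\rangle+\Psi(x)$ over $\cP$. Choose a distribution $\mu_t$ on $\cA$ with mean $x_t$.
\item Draw $A_t$ from $\mu_t$, conditioned on $x_t(i)>\gamma$ for all $i\in A_t$.
\item Set $\hat\ell_t(i)=\ell_t(i)1_{i\in A_t}/x_t(i)$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.
\end{enumerate}
All coordinates of $x_t$ are positive because $\psi'(0+)=-\infty$. The event in step 2 has probability at least $1-\gamma d$, so
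\begin{equation}\label{eq:bias}
\E_t[\hat\ell_t(i)]\le\frac{\ell_t(i)}{1-\gamma d}.
\end{equation}

\subsection{Pathwise estimates}

Let $Y_t=\sum_{u\le t}\langle\ell_u,A_u\rangle$ be the loss paid so far, and let $\Phi_t=\min_{x\in\cP}\{\eta\langle\hat L_t,x\rangle+\Psi(x)\}$. The idea that thresholding keeps every cumulative loss estimate small goes back to \cite{AAGO06}, and was developed for semi-bandits in \cite{Neu15}. We need the following version.

\begin{lemma}\label{lem:close}
For all $t$ and $i$, we have $\hat L_t(i)\le Y_t+\frac{m}{\eta\gamma}+\frac1\gamma$.
\end{lemma}

\begin{proof}
Since $Y_t$ is nondecreasing, it suffices to treat rounds with $i\in A_t$. For each $u$, testing the minimum at $x_u$ gives $\Phi_u-\Phi_{u-1}\le\eta\langle\hat\ell_u,x_u\rangle=\eta\langle\ell_u,A_u\rangle$. Therefore
\[
\eta\langle\hat L_{t-1},x_t\rangle=\Phi_{t-1}-\Psi(x_t)\le\Phi_{t-1}-\Phi_0\le\eta Y_{t-1}.
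\]
By optimality of $x_t$, we have $\langle\eta\hat L_{t-1}+\nabla\Psi(x_t),A-x_t\rangle\ge0$ for all $A\in\cA$. This quantity has mean zero under $\mu_t$. It thus vanishes on the support of $\mu_t$, and in particular at $A_t$. Hence
\[
\eta\hat L_{t-1}(i)\le\eta\langle\hat L_{t-1},A_t\rangle
=\eta\langle\hat L_{t-1},x_t\rangle+\langle\nabla\Psi(x_t),x_t-A_t\rangle
\le\eta Y_{t-1}+\frac m\gamma .
\]
The last step uses $\psi'\le0$, together with $-\psi'(x_t(j))\le1/\gamma$ for $j\in A_t$. Finally $\hat\ell_t(i)\le1/\gamma$.
\end{proof}

\begin{proposition}\label{prop:base}
The following hold surely, for all $t$ and all $A\in\cA$.
\begin{enumerate}
\item[(i)] If $\gamma=1/(2d)$ and $\theta=\gamma/\eta$, then
\[
Y_t\le\frac{\eta\langle\hat L_t,A\rangle+4D}{\log(1+\eta/2)}+d .
\]
\item[(ii)] If $\eta\le1/2$, $\gamma=\eta/d$ and $\theta=1/(md)$, then
\[
Y_t\le\langle\hat L_t,A\rangle+\eta Y_t+\frac{6D}\eta .
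\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $x>0$ and $v\ge0$, the function $q\mapsto vq+B_\psi(q,x)$ on $[0,\infty)$ is minimized where $\psi'(q)=\psi'(x)-v$, that is, where $\frac q{q+\theta}=e^{-\theta v}\frac x{x+\theta}$. Since $\psi(z)-z\psi'(z)=-\log(1+z/\theta)$, the minimum value is
\[
\log\frac{x+\theta}{q+\theta}=\log\Big(1+\frac x\theta\big(1-e^{-\theta v}\big)\Big).
\]
Optimality of $x_t$ gives $\eta\langle\hat L_{t-1},q\rangle+\Psi(q)\ge\Phi_{t-1}+\sum_iB_\psi(q(i),x_t(i))$ for $q\in\cP$. Add $\eta\langle\hat\ell_t,q\rangle$ to both sides and minimize the right side coordinate by coordinate. This yields
\begin{equation}\label{eq:mix}
\Phi_t-\Phi_{t-1}\ge\sum_{i\in A_t}\log(1+y_t(i)),\qquad
y_t(i)=\frac{x_t(i)}\theta\big(1-e^{-\eta\theta\hat\ell_t(i)}\big).
\end{equation}
In the other direction,
\begin{equation}\label{eq:top}
\Phi_t-\Phi_0\le\eta\langle\hat L_t,A\rangle+\Delta .
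\end{equation}

(i) For $i\in A_t$ we have $\eta\theta\hat\ell_t(i)=\gamma\hat\ell_t(i)\le1$. As $1-e^{-a}\ge a/2$ on $[0,1]$, it follows that $y_t(i)\ge\eta\ell_t(i)/2$. By concavity, $\log(1+y_t(i))\ge\ell_t(i)\log(1+\eta/2)$. Also
\[
\Delta=d+d\log(1+2m\eta)\le d+d\log(4m)+d\log(1+\eta/2)\le4D+d\log(1+\eta/2).
\]
Summing \eqref{eq:mix} and comparing with \eqref{eq:top} gives the claim.

(ii) For $i\in A_t$, the bounds $a-a^2/2\le1-e^{-a}\le a$ and $\ell_t(i)\le1$ give
\[
\eta\ell_t(i)-\frac{\eta^2}2\theta\hat\ell_t(i)\le y_t(i)\le\eta\ell_t(i).
\]
Using $\log(1+y)\ge y-y^2/2$ and summing \eqref{eq:mix}, we find
\[
\Phi_t-\Phi_0\ge\eta Y_t-\frac{\eta^2}2\Big(Y_t+\theta\sum_{i=1}^d\hat L_t(i)\Big).
\]
By Lemma~\ref{lem:close} and $\theta d=1/m$, we have $\theta\sum_i\hat L_t(i)\le Y_t+\frac2{\eta\gamma}=Y_t+\frac{2d}{\eta^2}$. Thus $\Phi_t-\Phi_0\ge\eta Y_t-\eta^2Y_t-d$. The claim follows from \eqref{eq:top}, because $\Delta+d=2d+d\log(1+m^2)\le6D$.
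\end{proof}

\subsection{Adapting to the optimal loss}

We use a doubling scheme on the player's own loss. Epoch $j=0,1,\dots$ has budget $\Lambda_j=2^jd$. It runs a fresh copy of the base algorithm, and is \emph{completed} as soon as the loss paid in it reaches $\Lambda_j$. Let $K=6400$; we have not optimized this constant. In an epoch with budget $\Lambda$ the parameters are as follows.
\begin{itemize}
\item If $\Lambda\le KD$, use setting (i) of Proposition~\ref{prop:base}, with $\eta$ defined by $\log(1+\eta/2)=KD/\Lambda$.
\item If $\Lambda>KD$, use setting (ii), with $\eta=\sqrt{D/\Lambda}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Write $\rho=\rho_m(L^*)$ and $h(\Lambda)=\min(\Lambda,\sqrt{D\Lambda})$. Consider an epoch with budget $\Lambda$, cut off at time $T$, and condition on the history at its start. Let $Y$, $Y^*$ and $\hat Y^*$ be the totals over the epoch of the player's loss, the loss of $A^*$, and the estimated loss of $A^*$. Then $Y\le\Lambda+m\le2\Lambda$ and $0\le Y^*\le L^*$. Whether a round belongs to the epoch is known before it is played, so \eqref{eq:bias} gives $(1-\gamma d)\E[\hat Y^*]\le\E[Y^*]$. We claim that
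\begin{equation}\label{eq:epoch}
\E[Y-Y^*]=O(h(\Lambda)),\qquad\text{and}\qquad
\E[Y]\le\Lambda/4\ \text{ if }\ \Lambda\ge K\rho+8L^*.
\end{equation}

Suppose first that $\Lambda\le KD$. The first claim follows from $Y\le2\Lambda$. For the second, note that $\eta\ge2$. If $\Lambda\ge K\rho$, then $\log(1+\eta/2)\le D/\rho$, and \eqref{eq:rho} implies $\eta^2L^*\le4D$. Hence $\eta L^*\le2D$. Proposition~\ref{prop:base}(i) now gives
\[
\frac{\E[Y]}\Lambda\le\frac{2\eta L^*+4D}{KD}+\frac d\Lambda\le\frac9K\le\frac14 .
\]

Suppose next that $\Lambda>KD$. Proposition~\ref{prop:base}(ii) gives $Y\le\hat Y^*+8\sqrt{D\Lambda}$. Multiply by $1-\gamma d=1-\eta$ and take expectations to get
\[
\E[Y-Y^*]\le\eta\E[Y]+8\sqrt{D\Lambda}\le10\sqrt{D\Lambda}\le\Lambda/8 .
\]
Both parts of \eqref{eq:epoch} follow.

Let $J$ be the first index with $\Lambda_J\ge K\rho+8L^*$. By \eqref{eq:epoch} and Markov's inequality, epoch $J+k$ is reached with probability at most $4^{-k}$. Since $\sqrt2\,h(\Lambda)\le h(2\Lambda)\le2h(\Lambda)$,
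\[
R_T=O\Big(\sum_{j\le J}h(\Lambda_j)+\sum_{k\ge1}4^{-k}h(\Lambda_{J+k})\Big)=O(h(\Lambda_J)).
\]
Finally $\Lambda_J\le2K\rho+16L^*$, and $h$ is increasing and subadditive. Therefore $h(\Lambda_J)\le2K\rho+4\sqrt{DL^*}=O(\rho)$, by \eqref{eq:rho-bounds}.
\end{proof}

\section{The minimax regret}

We now prove Theorem~\ref{thm:minimax}. In this section $H$ and $M$ are as in its statement, and $D=d\log(2M)$.

\subsection{Upper bound}

If $T\ge H$, then $M=m$ and Theorem~\ref{thm:adaptive} applies. Otherwise $M=mT/H$, and we pass from Bayesian to worst-case regret by duality, as in \cite{BDKP15}. The priors on $\{0,1\}$-valued loss sequences with $\E[L^*]\le L$ form a compact convex set. For such losses there are finitely many deterministic strategies. By Theorem~\ref{thm:TS}(C) and the minimax theorem, a single randomized strategy has expected regret $O(\rho_M(L))$ under all these priors.

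Given a $[0,1]$-valued sequence with $L^*\le L$, round its entries independently to Bernoulli variables with the same means. The player can simulate this on the entries it observes, and its expected loss is the same for the original and the rounded sequence. The rounded sequence has expected optimal loss at most $L^*$. Running the strategy above on it therefore gives $R_T=O(\rho_M(L))$.

\subsection{Lower bound for one phase}

From now on $d\ge2m$ and $\cA$ consists of all $m$-subsets. Put $N=d-m+1$, so that $d/2\le N\le d$ and $\lceil m/2\rceil\le N/2$.

The adversary will reveal a good action piece by piece. Each piece is hidden among at least $d/2$ arms, so finding it is as hard as a full bandit problem. Once a piece is revealed, its arms incur no further loss. The pieces shrink geometrically, which allows about $\log m$ phases. The construction can be read as a converse to the dyadic ranking of optimal arms in \cite{BS20}.

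A \emph{phase} is specified by positive integers $n,s,\tau$ with $n/2\le s\le n\le\lceil m/2\rceil$, two numbers $\mu,\eps$, and a known set $F$ of $m-n$ arms. A hidden set $S$ of size $s$ is drawn uniformly from $[d]\setminus F$. For $\tau$ rounds, the arms of $F$ have loss zero. All other losses are independent Bernoulli variables, with mean $\mu-\eps$ on $S$ and mean $\mu$ elsewhere. The next lemma adapts the change of measure argument of \cite{ACFS02}.

\begin{lemma}\label{lem:phase}
Every player has expected loss at least $\mu n\tau-\frac34\eps s\tau$ in a phase of either of the following types.
\begin{itemize}
\item \emph{Noisy:} $n\tau\ge d/4$, $\mu=\frac12$ and $\eps=\frac18\sqrt{d/(n\tau)}$.
\item \emph{Noiseless:} $n\tau\le N/2$ and $\mu=\eps=1$.
\end{itemize}
\end{lemma}

\begin{proof}
In each round the player pulls at least $n$ arms outside $F$. List these pulls in order of time, and by index within a round, and keep the first $n\tau$ of them. The arm of each kept pull is determined by the earlier kept observations and the player's randomness. Let $X_i$ count the kept pulls of arm $i$. Then $X_i\le\tau$ and $\sum_iX_i=n\tau$. Losses are nonnegative, so the expected loss is at least $\mu n\tau-\eps\,\E\sum_{i\in S}X_i$.

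Generate $S$ as $S'\cup\{I\}$, where $S'$ is uniform of size $s-1$ and $I$ is uniform outside $F\cup S'$. Given $S$, the arm $I$ is uniform in $S$. Hence $\E\sum_{i\in S}X_i=s\,\E[X_I]$, and it suffices to prove $\E[X_I]\le3\tau/4$.

Fix $S'$. Let $Q$ and $Q_i$ be the laws of the kept pulls and observations when the hidden set is $S'$ and $S'\cup\{i\}$, respectively. There are $d-m+n-s+1\ge N$ choices of $i$. The average of $\E_Q[X_i]$ over them is therefore at most $n\tau/N$.

In the noisy case $\eps\le1/4$, and the chain rule gives
\[
\mathrm{KL}(Q\,\|\,Q_i)=-\tfrac12\log(1-4\eps^2)\,\E_Q[X_i]\le4\eps^2\,\E_Q[X_i].
\]
By Pinsker's inequality, $\E_{Q_i}[X_i]\le\E_Q[X_i]+\tau\eps\sqrt{2\E_Q[X_i]}$. Averaging over $i$ and using concavity,
\[
\E[X_I\mid S']\le\frac{n\tau}N+\tau\eps\sqrt{\frac{2n\tau}N}\le\frac\tau2+\frac\tau4 .
\]

In the noiseless case the two experiments agree until $i$ is first pulled. Thus $\E_{Q_i}[X_i]\le\tau\,Q[X_i\ge1]\le\tau\,\E_Q[X_i]$. The average over $i$ is at most $\tau\cdot n\tau/N\le\tau/2$.
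\end{proof}

\subsection{Concatenating the phases}

Let $n_*=\lceil H/T\rceil$. The assumption $mT\ge2H$ gives $n_*\le\lceil m/2\rceil$. Given an integer $b\ge2$, let $r\ge1$ be the largest integer with $n_*b^{r-1}\le\lceil m/2\rceil$. Since $m/M\le n_*\le2m/M$, we have $b^{r-1}\le M\le4b^r$. It follows that
\begin{equation}\label{eq:r}
\frac{\log(2M)}{4\log b}\le r\le2\log(2M).
\end{equation}
For $k\in[r]$ set $n_k=n_*b^{r-k}$ and $s_k=n_k-n_{k+1}$, where $n_{r+1}=0$. Note that $s_k\ge n_k/2$.

Let $F_1$ be any set of $m-n_1$ arms. For $k=1,\dots,r$, run a phase with parameters $n_k,s_k,\tau_k,\mu,\eps_k$ and zero-loss set $F_k$, using fresh randomness. Call its hidden set $S_k$, and put $F_{k+1}=F_k\cup S_k$. After the last phase all losses are zero. We reveal $F_k$ at the start of phase $k$, which can only help the player.

The set $A=F_{r+1}$ has $m$ elements, so it is an action. It consists of $F_k$, $S_k$ and $n_{k+1}$ further arms, and these are chosen without reference to the realized losses. Its expected loss in phase $k$ is thus $\mu n_k\tau_k-\eps_ks_k\tau_k$. If every phase is of a type covered by Lemma~\ref{lem:phase}, we conclude that
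\begin{equation}\label{eq:sum}
\E[R_T]\ge\frac14\sum_{k=1}^r\eps_ks_k\tau_k\ge\frac18\sum_{k=1}^r\eps_kn_k\tau_k .
\end{equation}
It remains to choose $b$ and the $\tau_k$. The phases must fit into $T$ rounds, and $A$ must have loss at most $L$ for every realization.

\medskip\noindent\textbf{Case $L\ge D$.}
Use noisy phases with $b=2$ and $\tau_k=\lfloor L/(rn_k)\rfloor$. By \eqref{eq:r}, $L/r\ge d/2\ge n_k$. Hence
\[
\frac d4\le\frac L{2r}\le n_k\tau_k\le\frac Lr .
\]
The total length is at most $L/n_*\le T$, and the loss of $A$ is at most $\sum_kn_k\tau_k\le L$. By \eqref{eq:sum} and \eqref{eq:r},
\[
\E[R_T]\ge\frac1{64}\sum_{k=1}^r\sqrt{dn_k\tau_k}\ge\frac1{64}\sqrt{\frac{rdL}2}=\Omega(\sqrt{DL}).
\]
In this case $\rho_M(L)\le4\sqrt{DL}$ by \eqref{eq:rho-bounds}, so we are done.

\medskip\noindent\textbf{Case $0<L<D$.}
Use noiseless phases with $b=\lceil D/L\rceil$ and $\tau_k=\lfloor N/(2n_k)\rfloor\ge1$. Then $d/8\le n_k\tau_k\le N/2$. The total length is at most $\sum_kd/(2n_k)\le d/n_*\le T$. By \eqref{eq:r}, the loss of $A$ is
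\[
\sum_{k<r}n_{k+1}\tau_k\le\frac{rd}{2b}\le\frac Db\le L .
\]
From \eqref{eq:sum} we get $\E[R_T]\ge rd/64$. On the other hand, $\log b\le\log(1+D/L)\le2\log(1+\sqrt{D/L})$. So \eqref{eq:r} gives $\rho_M(L)\le d+2D/\log b\le9rd$.

\medskip\noindent\textbf{Case $L=0$.}
Use a single noiseless phase with $n=s=n_*$ and $\tau=\lfloor N/(2n_*)\rfloor\le T$. Then $A$ has loss zero, and $\E[R_T]\ge d/64=\rho_M(0)/64$.

\medskip
In each case the prior is supported on sequences with $L^*\le L$, and every strategy has expected regret $\Omega(\rho_M(L))$. This completes the proof of Theorem~\ref{thm:minimax}. \qed

\section{Negative results for Thompson Sampling}\label{sec:negative}

It was shown in \cite{BS20} that ordinary Thompson Sampling can have regret $\Omega(dL)$ when $L^*\le L$ and $T$ is sufficiently large. Part (A) below makes this quantitative, and part (B) concerns the role of $\kappa$.

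\begin{theorem}\label{thm:negative}
Consider the multi-armed bandit with $d\ge2$ arms, and let $r\ge1$ be an integer.
\begin{enumerate}
\item[(A)] If $T\ge(4d)^{2^r}$, there is a prior with $L^*\le r+1$ almost surely under which Thompson Sampling has $\E[R_T]\ge dr/20$.
\item[(B)] If $T\ge3\cdot7^rd$, there is a prior with $\E[L^*]\le dr$ under which Thompson Sampling has $\E[R_T]\ge dr/14$.
\end{enumerate}
\end{theorem}

When $\log T\ge\log^2(4d)$, part (A) allows $r=\Theta(\log\log T)$, while $\rho_1(r+1)=O(d+\sqrt{dr})$. So the additive term in Theorem~\ref{thm:TS}(A) has the right order. In part (B), fix $d$, take $L=dr$ and $T=3\cdot 7^rd$, and let $r$ grow. The regret is then $\Omega(\sqrt{dL\log T})$. Thus Theorem~\ref{thm:TS}(A) fails with $\rho_m(L)$ in place of $\rho_{\kappa m}(L)$ if only $\E[L^*]\le L$ is assumed.

\begin{proof}
(A) Let $\delta=1/(4d)$. The game consists of blocks $k=1,\dots,r$ of lengths $n_k=\delta^{-2^{k-1}}$, followed by $r+1$ closing rounds. This takes at most $n_r^2\le T$ rounds, and all later losses are zero. The prior is the normalized mixture of the following scenarios.
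\begin{itemize}
\item Scenario $0$ has weight $1$. Arm $d$ has loss $0$ in the blocks and $1$ in the closing rounds. Every other arm has loss $1$ in all these rounds.
\item Scenario $i$, for $1\le i<d$, has weight $\delta$. It differs from scenario $0$ only on arm $i$. That arm has loss $1$ in one uniformly random round of each block, chosen independently, and loss $0$ at all other times.
\end{itemize}
In scenario $0$ the optimal arm is $d$, with loss $r+1$. In scenario $i$ it is $i$, with loss $r$.

Condition on scenario $0$, fix $i<d$, and consider the rounds in the blocks. Let $o_t$ be the posterior odds of scenario $i$ against scenario $0$. They start at $\delta$. They are divided by $n_k$ at the first pull of $i$ in block $k$, they vanish at a second pull in the same block, and otherwise they do not change. The odds of all the alternatives sum to at most $1/4$, so $o_t/2\le p_t(i)\le o_t$.

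If the odds equal $o$ just before the first pull of $i$ in block $k$, then a second pull in that block has probability at most $n_k\cdot o/n_k=o$. Each first pull at least halves the odds. Hence the odds vanish during the blocks with probability at most $2\delta\le1/4$.

If they have not vanished by the start of block $k$, they are at least $\delta/(n_1\cdots n_{k-1})=1/n_k$. Arm $i$ is then pulled in that block with probability at least $1-e^{-1/2}>1/3$. So each arm $i<d$ is pulled in each block with probability at least $1/4$.

In scenario $0$ the regret equals the loss paid in the blocks, and its mean is at least $(d-1)r/4$. In the other scenarios the regret is at least $-r$. Therefore
\[
\E[R_T]\ge\frac{(d-1)r\,(1/4-\delta)}{1+(d-1)\delta}\ge\frac{(d-1)r}{10}\ge\frac{dr}{20}.
\]

(B) Now use blocks of lengths $n_k=7^kd$ for $k\in[r]$, followed by $n_r$ closing rounds. This takes at most $3\cdot7^rd$ rounds. The scenarios are deterministic.
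\begin{itemize}
\item Scenario $0$ has weight $1$. The arms $i<d$ have loss $1$ throughout the blocks, and all other losses are zero.
\item Scenario $(i,k)$, for $i<d$ and $k\in[r]$, has weight $1/n_k$. It differs from scenario $0$ in two ways: arm $i$ has loss $0$ from block $k$ onward, and arm $d$ has loss $1$ in the closing rounds.
\end{itemize}
The total weight $W$ lies in $[1,7/6]$. In scenario $0$ we have $L^*=0$. In scenario $(i,k)$ the unique optimal arm is $i$, with loss $\sum_{j<k}n_j\le n_k/6$. Hence $\E[L^*]\le(d-1)r/(6W)$.

In scenario $0$, during block $k$, the observations are consistent with scenario $(i,k)$ until $i$ is first pulled in that block. Until then $p_t(i)\ge1/(Wn_k)\ge1/(2n_k)$. So arm $i$ is pulled in block $k$ with probability at least $1/3$. The player's expected loss is thus at least $(d-1)r/(3W)$, and
\[
\E[R_T]\ge\frac{(d-1)r}{6W}\ge\frac{dr}{14}.\qedhere
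\]
\end{proof}

\end{document}
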